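# Self-Calibration from Raw Image Intensities: Observability in Non-Degenerate Scenes under Generic Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what a video determines when the camera, its motion and the scene are all unknown. The camera is central, with an arbitrary smooth lens and an increasing polynomial response that varies smoothly between pixels. The scene is smooth and Lambertian, with no uniform patch or occluding contour in view. The video is noise-free and continuous in space and time. Uniqueness is established among all models whose photometric cost has a non-degenerate Hessian with respect to the pose.

For every such camera and scene, and almost every rigid motion, an arbitrarily short video determines the lens up to an orthogonal transformation and the responses up to one common change of intensity scale. It also determines the trajectory and the observed scene up to similarity, either within the class of planar scenes or under a rank condition that generic textures satisfy on any surface. For planar scenes, non-degeneracy holds away from one line of camera positions unless the texture has an infinitesimal similarity symmetry.

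## 1 Introduction

Dense visual methods estimate the motion of a camera from its pixel values, without extracting or matching features (Horn and Weldon, 1988). In practice these values must first be interpreted. A geometric calibration assigns a ray to each pixel, and a photometric calibration converts each recorded value to radiance. Bouazza et al. (2026) construct an intensity-based observer on $\mathbf{SL}(3)$ for a calibrated camera, a known reference image and a measured group velocity. They obtain local exponential convergence when the photometric Hessian is non-degenerate, and relate degeneracy to the stabilizer of the image. This raises the question of how much of the assumed knowledge is already contained in the intensities.

Self-calibration from point correspondences is classical for pinhole cameras, in both general scenes (Maybank and Faugeras, 1992) and planar scenes (Triggs, 1998). For a lens with no parametric model, the closest results use special motions. Nistér et al. (2005) and Grossmann et al. (2006) studied calibration from rotational optical flows, and Espuny (2007) proved that two such flows determine a central lens up to an orthogonal transformation. Ramalingam et al. (2010) use image matches under pure rotations and pure translations. These works take the flow or the matches as given. Intensities supply only the component of the flow along the image gradient, and unknown pixel responses corrupt even that component.

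Other approaches recover ray directions from statistical similarity between pixels (Censi and Scaramuzza, 2013), or estimate photometric parameters from feature tracks (Bergmann et al., 2018). Vasiljevic et al. (2020) showed experimentally that rays, depth and motion can be learned together from video by minimising a photometric cost. We are not aware of a published uniqueness theorem for that joint problem.

This paper shows that non-degeneracy of the photometric Hessian, a local condition on the pose, also makes the camera globally observable. We consider smooth central cameras with polynomial pixel responses, smooth textured Lambertian scenes without occlusion, and exact continuous measurements. The contributions are as follows.

1. For every non-degenerate camera and scene, and almost every motion, the video determines the lens and the responses among all non-degenerate models. The only ambiguities are the camera frame and the intensity scale (Theorem 1). No correspondences, velocity measurements or reference image are used.

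2. The trajectory, the observed surface and its texture are then determined as well, up to a similarity and the same intensity scale. This holds among planar models, and among all non-degenerate models when an explicit generic rank condition is satisfied (Theorem 2 and Proposition 2).

3. For a planar scene, only similarity symmetries of the texture can cause degeneracy away from a single line of camera positions (Proposition 1). Rigidity of the motion thus resolves the other projective degeneracies considered by Bouazza et al. (2026).

The proof recovers the tangent spaces of the family of views and then determines their symmetries. This general idea appears in Philipona et al. (2003) and Cahill et al. (2020). The work here is to obtain those spaces from a single trajectory and to exclude accidental symmetries for every non-degenerate scene.

Section 2 describes the model and generic motions. Section 3 analyses non-degeneracy, and Section 4 proves the observability theorems. Section 5 gives examples, and Section 6 states the remaining limitations.

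## 2 Preliminary material

### 2.1 Notation

Smooth means $C^\infty$. A function is *flat* at a point if it vanishes there together with all its derivatives. We write $a^\times b=a\times b$, and $\pi_u=I_3-uu^\top$ for $u\in\mathbb S^2$.

A pose is $\sigma=(R,p)\in\mathbf{SE}(3)$. Its body velocity $v=(\Omega,V)\in\mathbb R^6$ is defined by
$$\dot R=R\Omega^\times,\qquad \dot p=RV.$$
The left-invariant vector fields are $D=(D_1,\dots,D_6)$, so that $\frac{d}{dt}\Phi(\sigma(t))=\langle D\Phi,v\rangle$.

### 2.2 Cameras, scenes and image maps

Fix a connected open pixel domain $M\subset\mathbb R^2$ and a nonempty open time interval $J$.

**Definition 1.** A *camera* consists of a smooth embedding $\psi:M\to\mathbb S^2$, called the *lens*, and a *response*
$$\kappa(x,y)=\sum_{k=0}^{d}a_k(x)y^k,\qquad \partial_y\kappa>0\ \text{ on }M\times\mathbb R,$$
with smooth coefficients. The value $y$ recorded at pixel $x$ corresponds to the radiance $\kappa(x,y)$.

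The degree $d$ is arbitrary and unknown. Polynomial responses are standard (Mitsunaga and Nayar, 1999), and here they may vary across the sensor.

**Assumption 1.** The scene is a smooth surface $\mathcal S\subset\mathbb R^3$ with smooth Lambertian radiance $f:\mathcal S\to\mathbb R$. There are an open set of poses $\mathcal P$ and a smooth range $r:\mathcal P\times M\to(0,\infty)$ such that the ray of pixel $x$ meets $\mathcal S$ transversally at
$$z(\sigma,x)=p+r(\sigma,x)R\psi(x).$$

The image map is $I(\sigma,x)=f(z(\sigma,x))$. A *motion* is a smooth curve $\sigma:J\to\mathcal P$. A *model* consists of a camera, a scene satisfying Assumption 1, and a motion. Its *video* is the function $y$ on $M\times J$ defined by
$$\kappa(x,y(x,t))=I(\sigma(t),x).$$

**Assumption 2.** The radiance $f$ is not constant on any nonempty open subset of $\mathcal S$.

We label pixels by their true rays $u=\psi(x)$, and so regard $M$ as a subset of $\mathbb S^2$. Let $\ell=\nabla_uI$ be the spherical gradient and let $\rho=1/r$. Under Assumption 2, $\ell(\sigma,\cdot)$ is nonzero on a dense open subset of $M$.

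The following transport equations are standard; see, for example, Zarrouati et al. (2012).

**Lemma 1.** *At a fixed pixel,*
$$\dot I=\langle Z,v\rangle,\qquad Z:=(u\times\ell,\ \rho\ell),\tag{1}$$
$$\dot r=\langle\nabla_u r,\ \Omega\times u+\rho V\rangle-\langle V,u\rangle.\tag{2}$$

*Proof.* Put $\delta=\Omega\times u+\rho\,\pi_uV$. Moving the camera gives $z$ the velocity $R\big(r\delta+(\dot r+\langle V,u\rangle)u\big)$. Fixing the camera and moving $u$ with velocity $\delta$ gives $z$ the velocity $R(r\delta+\langle\nabla_u r,\delta\rangle u)$. Both are tangent to $\mathcal S$, and their difference is parallel to the transversal vector $Ru$. They are therefore equal. This proves (2) and $\dot I=\langle\ell,\delta\rangle$, which is (1). ∎

### 2.3 Generic motions

The $n$-jet of a motion at time $t$ is $j_t^n\sigma=(\sigma,v,\dot v,\dots,v^{(n)})(t)$.

**Definition 2.** A set of motions is *negligible* if it is contained in a countable union of sets $\{\sigma:j^n_t\sigma\in C\}$, with each $C$ compact and of measure zero. A property holds for *almost every motion* if it fails only on a negligible set.

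Negligible sets are meagre in $C^\infty(J,\mathcal P)$. They also have probability zero for any random motion whose jets have densities.

The next lemma says that a generic motion obeys no nontrivial constraint with finitely many hidden variables. It is a dimension count in the spirit of the universal-input results of Sussmann (1979) and Sontag (2002).

**Lemma 2.**

(a) *Fix smooth maps $F,G,\alpha,b$ of $(\sigma,v,w)$ on an open subset of $\mathcal P\times\mathbb R^6\times\mathbb R^k$. For almost every motion, if a smooth curve $w(t)$ satisfies*
$$\dot w=F+G\dot v,\qquad\langle\alpha,\dot v\rangle=b$$
*on a subinterval of $J$, then $\alpha(\sigma,v,w)=0$ on that subinterval.*

(b) *Fix a smooth function $\Phi$ on an open subset of $\mathcal P\times\mathbb R^k$. For almost every motion, if $\Phi(\sigma(t),\lambda)=0$ on a subinterval for some constant $\lambda$, then $\Phi(\cdot,\lambda)$ is flat at $\sigma(t)$ for every $t$ in that subinterval.*

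*Proof.* (a) If $\alpha\ne0$ at some time, then $\alpha\neq0$ at a rational time $t_0$. Differentiating the constraint repeatedly and substituting for $\dot w$ gives
$$\langle\alpha,v^{(i+1)}\rangle=b_i(\sigma,v,\dots,v^{(i)},w),\qquad i=0,\dots,k,$$
for fixed smooth functions $b_i$. These equations are triangular in the derivatives of $v$. Where $\alpha\neq0$, they therefore define a submanifold of codimension $k+1$ in the space of pairs $(j^{k+1}_{t_0}\sigma,w)$. Its dimension is less than that of the jet space, so its projection to the jet space is a countable union of compact null sets. Take the union over rational $t_0$.

(b) Two time derivatives give $\langle D\Phi,\dot v\rangle=-\sum v_iv_jD_iD_j\Phi$. Part (a), with $w=\lambda$, shows that $D\Phi=0$ along the motion. Repeat the argument for each of the countably many iterated derivatives of $\Phi$. ∎

The exceptional set does not depend on $w$ or $\lambda$. This will allow all competing explanations of a video to be treated at once.

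## 3 Non-degeneracy of the photometric cost

### 3.1 The Hessian on SE(3)

On a compact window of pixels, the cost $\frac12\int(I(\hat\sigma,u)-I(\sigma,u))^2\,du$ has Hessian $\int ZZ^\top du$ at $\hat\sigma=\sigma$. This matrix is positive definite for some window exactly when the following condition holds.

**Definition 3.** A pose $\sigma$ is *non-degenerate* if the vectors $Z(\sigma,u)$, $u\in M$, span $\mathbb R^6$. A model is non-degenerate if all poses in its set $\mathcal P$ are non-degenerate.

Let $T(\sigma)\subset C^\infty(M)$ be the span of the six components of $Z(\sigma,\cdot)$. For a $3\times3$ matrix $A$, put
$$h_A(\sigma,u)=\langle\ell,Au\rangle.$$
The matrices $A\in\mathfrak{sl}(3)$ with $h_A(\sigma,\cdot)=0$ form the infinitesimal stabilizer of the image, as in Bouazza et al. (2026).

**Lemma 3.** *Fix a pose. If $h_{A_1}=h_{A_2}=0$ on an open set $M_1\subset M$ for independent $A_1,A_2\in\mathfrak{sl}(3)$, then $\langle\ell,o\rangle=0$ on $M_1$ for some constant vector $o\ne0$. Consequently, at a non-degenerate pose the functions $h_A$ do not all belong to $T(\sigma)$.*

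*Proof.* We may assume that $\ell$ does not vanish identically on $M_1$. The quadratic maps $m_i(\zeta)=A_i\zeta\times\zeta$ are linearly independent. At points of $M_1$ where $\ell\ne0$, both are parallel to $\ell$, so $m_1\times m_2$ is the zero polynomial. Hence both are polynomial multiples of one homogeneous polynomial vector $m$ with coprime entries.

Independence forces $\deg m\le1$. Since $\langle m,\zeta\rangle=0$, we get $m=o\times\zeta$ with $o\neq0$. Thus $\langle\ell,o\rangle=0$ wherever $m_1\ne0$, and by continuity on all of $M_1$.

At a non-degenerate pose no such $o$ exists for $M_1=M$. The functions $h_A$ then span at least seven dimensions, whereas $\dim T(\sigma)=6$. ∎

### 3.2 Degenerate planar images

**Proposition 1.** *Suppose that $\mathcal S$ is a plane.*

(a) *Let $\mathcal U\subset\mathcal S$ be an open set that is in view from every pose in $\mathcal P$. Suppose that no nonzero infinitesimal similarity of the plane annihilates $f$ on $\mathcal U$. Then the centres of all degenerate poses lie on one line normal to the plane.*

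(b) *If $f$ is invariant under a nontrivial one-parameter group of similarities of the plane, then the video does not determine the motion, even when the camera and scene are known.*

*Proof.* (a) Take $\mathcal S=\{z_3=0\}$. Then $\rho=\langle\eta,u\rangle$ with $\eta=-R^\top e_3/p_3$, and the homography $H=R^\top[e_1,e_2,-p]$ maps homogeneous plane coordinates to rays.

Let $\mathfrak s$ be the space of matrices $\Delta$, modulo scalars, whose projective vector fields annihilate $f$ on $\mathcal U$. Then $h_A$ vanishes on the pixels that see $\mathcal U$ exactly when $H^{-1}AH\in\mathfrak s$. Put $\iota=(1,i,0)^\top$. A matrix $\Delta$ represents an infinitesimal similarity exactly when $\Delta\iota\in\mathbb C\iota$. The vector $j=H\iota$ satisfies $j^\top j=\eta^\top j=0$.

If $\dim\mathfrak s\ge2$, Lemma 3 shows that $H^{-1}o\eta^\top H\in\mathfrak s$ for some $o\ne0$. This matrix is non-scalar and annihilates $\iota$, contrary to the hypothesis. Hence $\dim\mathfrak s\le1$.

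At a degenerate pose, $h_A=0$ for some $A=\Omega^\times+V\eta^\top$ with $(\Omega,V)\ne0$. This $A$ is not scalar, because a nonzero matrix $\lambda I_3-\Omega^\times$ has rank at least two. It follows that $H^{-1}AH$ spans $\mathfrak s$. For a fixed generator $\Delta$ of $\mathfrak s$, the identity $j^\top Aj=0$ becomes
$$\iota^\top\Delta\iota=(p_1+ip_2)\,e_3^\top\Delta\iota.\tag{3}$$
The two coefficients cannot both vanish, since $\Delta\iota\notin\mathbb C\iota$. Equation (3) therefore has at most one solution $(p_1,p_2)$.

(b) Extend the group to similarities $S_a$ of space that preserve the plane. Replacing the pose at time $t$ by its image under $S_{a(t)}$ leaves the video unchanged, for any small smooth function $a(t)$. ∎

The orbits of one-parameter similarity groups are parallel lines, concentric circles, concurrent rays and logarithmic spirals. These four patterns of level curves are the only obstructions in part (a).

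## 4 Self-calibration from image intensities

Fix a camera and a scene that satisfy Assumptions 1 and 2 and are non-degenerate on $\mathcal P$. Fix also a countable dense set of pixels $M_0\subset M$. All exceptional sets of motions below depend only on these data and on $J$.

### 4.1 Recovery of the tangent spaces

Suppose that a second model, marked by primes, produces the same video. Define $\chi=\psi'\circ\psi^{-1}$, write $u'=\chi(u)$, and put
$$\theta(u,\cdot)=\kappa'(u,\cdot)\circ\kappa(u,\cdot)^{-1},\qquad g(u,c)=\frac{\nabla_u\theta(u,c)}{\partial_c\theta(u,c)}.$$
Equality of the videos means that $I'=\theta(u,I)$ along the two motions. The spherical gradient in the second model is therefore $(\partial_c\theta)\tilde\ell$, where
$$\tilde\ell(\sigma,u)=(\mathrm d\chi)^{-\top}\big(\ell+g(u,I(\sigma,u))\big).$$
Applying (1) to both models gives
$$\langle Z,v\rangle=\langle\tilde Z,v'\rangle,\qquad\tilde Z:=(u'\times\tilde\ell,\ \rho'\tilde\ell).\tag{4}$$

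Fix a pixel $u$ and the degree of $\kappa'$. Let $\lambda_u$ collect the 2-jets at $u$ of $\chi$ and of the coefficients of $\kappa'$, written in one of finitely many charts. Then $u'$, $\tilde\ell$ and their first derivatives at $u$ are smooth functions of $(\sigma,\lambda_u)$. These functions are *fixed*, in the sense that the second model enters only through their arguments.

**Lemma 4.** *For almost every motion, and every non-degenerate second model with the same video, the components of $\tilde Z(t,\cdot)$ belong to $T(\sigma(t))$ for all $t\in J$.*

*Proof.* We first eliminate the unknown depth using second derivatives, as Faugeras and Papadopoulo (1993) do for calibrated views of curves. We claim that each pixel supplies one or two equations
$$\langle\alpha,\dot v\rangle-\langle\beta,\dot v'\rangle=b,\tag{5}$$
where $\alpha,\beta,b$ are fixed smooth functions of $(\sigma,v,v',\lambda_u)$. Moreover, $(Z,\tilde Z)$ at that pixel is a linear combination of the corresponding rows $(\alpha,\beta)$. There are two cases.

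*Case 1: $\langle\tilde\ell,V'\rangle\ne0$ at the pixel throughout a time interval.* Near the pixel, (4) gives
$$\rho'=\frac{\langle Z,v\rangle-\langle u'\times\tilde\ell,\Omega'\rangle}{\langle\tilde\ell,V'\rangle}.$$
Thus $\rho'$ and its spatial gradient at the pixel are fixed functions of $(\sigma,v,v',\lambda_u)$. By (2) for the second model, so is $\dot\rho'$. Differentiating (4) in time gives (5) with row $(Z,\tilde Z)$.

*Case 2: $\langle\tilde\ell,V'\rangle=0$ at the pixel throughout a time interval.* Differentiate this identity and $\langle Z,v\rangle=\langle u'\times\tilde\ell,\Omega'\rangle$. Neither involves $\rho'$. We obtain two equations (5), with rows
$$\big(Z,(u'\times\tilde\ell,0)\big)\quad\text{and}\quad\big(0,(0,\tilde\ell)\big).$$
The first row plus $\rho'$ times the second is $(Z,\tilde Z)$.

For each pixel, intervals of these two kinds cover a dense open subset of $J$.

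Now take any subinterval of $J$. Since the second model is non-degenerate, we can choose six pixels in $M_0$ at which the vectors $\tilde Z$ are independent on a smaller interval. Shrink it to an interval $J_0$ on which each of these pixels stays in one case, and on which six of their rows have independent vectors $\beta_1,\dots,\beta_6$. These six equations determine $\dot v'$ in the form $F+G\dot v$. Define the matrix $\Lambda$ by $\Lambda\beta_i=\alpha_i$.

Take a row $(\alpha,\beta)$ of any pixel in $M_0$, on a subinterval of $J_0$ where that pixel stays in one case. Write $\beta=\sum\mu_i\beta_i$ and subtract the corresponding equations:
$$\langle\alpha-\Lambda\beta,\dot v\rangle=b-\sum\mu_ib_i.$$
Apply Lemma 2(a), with $w$ consisting of $v'$ and the seven constant vectors $\lambda_u$. Only countably many systems arise from the choices of degree, pixels, charts, cases and rows. Outside one negligible set of motions, we therefore have $\alpha=\Lambda\beta$ for all of them.

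It follows by continuity that $Z=\Lambda(t)\tilde Z$ on $M\times J_0$. The vectors $Z$ span $\mathbb R^6$, so $\Lambda(t)$ is invertible. This proves the assertion for a dense set of times. Membership of a function $h$ in $T(\sigma)$ is equivalent to the vanishing of all determinants
$$\det\big[\,Z(\sigma,u_i)^\top\ \ h(u_i)\,\big]_{i=1}^{7},\tag{6}$$
so the assertion extends to all of $J$ by continuity. ∎

For $e\in\mathbb R^3$, consider the rotational component
$$\tilde h_e:=\langle e,u'\times\tilde\ell\rangle=\langle\xi_e,\ell\rangle+\varphi_e(u,I),\tag{7}$$
where $\xi_e=(\mathrm d\chi)^{-1}(e\times\chi)$ and $\varphi_e=\langle\xi_e,g\rangle$. This function does not involve the second depth, and it is defined at every pose in $\mathcal P$.

**Definition 4.** A smooth function $h(\sigma,u)$ is *tangent at* $\sigma_0$ if there is a smooth $B(\sigma)\in\mathbb R^6$, defined near $\sigma_0$, such that $h-\langle B,Z\rangle$ is flat at every point of $\{\sigma_0\}\times M$.

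**Lemma 5.** *For almost every motion the following holds. If $h$ is any function of the form $\tilde h_e$ or $h_A$, and $h(\sigma(t),\cdot)\in T(\sigma(t))$ for all $t$, then $h$ is tangent at every $\sigma(t)$.*

*Proof.* For seven pixels in $M_0$, the determinant (6) is a fixed function of $\sigma$ and finitely many constant parameters. It vanishes along the motion, so it is flat there by Lemma 2(b). Only countably many such functions occur.

At $\sigma_0=\sigma(t_0)$, choose six pixels in $M_0$ with independent vectors $Z$. Define $B(\sigma)$ by requiring $h=\langle B,Z\rangle$ at these pixels. The residual at a seventh pixel is (6) divided by a nonzero $6\times6$ determinant. All its $\sigma$-derivatives therefore vanish on $\{\sigma_0\}\times M_0$, and hence on $\{\sigma_0\}\times M$. Differentiating in $u$ gives flatness. ∎

### 4.2 Rigidity of the family of views

The next lemma is the central step. Its proof uses leading homogeneous terms, as in the theory of transitive Lie algebras (Guillemin and Sternberg, 1964).

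**Lemma 6.** *Let $\xi$ be a smooth vector field on $M$ and $\varphi$ a smooth function on $M\times\mathbb R$. If $h=\langle\xi,\ell\rangle+\varphi(u,I)$ is tangent at $\sigma_0$, then*
$$\xi(u)=\pi_uAu\ \text{ for some }A\in\mathfrak{sl}(3),\qquad(\nabla_u\varphi)(u,I(\sigma_0,u))=0\ \text{ on }M.$$

*Proof.* Choose the world frame so that $\sigma_0=(I_3,0)$. Fix a pixel $u_0$ with $\ell\ne0$. Let $z_0$ be the point it sees and put $c_0=f(z_0)$.

*Step 1: restriction to a level curve.* Let $\nu$ be a unit normal to $\mathcal S$ near $z_0$, and put $\tau=\nabla f\times\nu$. Parametrise the level curve through $z_0$ by $dz/ds=\tau$, with $z(0)=z_0$.

For $(\sigma,s)$ near $(\sigma_0,0)$, put $P=z(s)-p$. The pixel $u=R^\top P/|P|$ sees $z(s)$, and at this pixel
$$I=c_0,\qquad r=|P|,\qquad R\ell=|P|\,\frac{P\times\tau}{\langle\nu,P\rangle}.\tag{8}$$
The last identity holds because $P\times\tau/\langle\nu,P\rangle$ is orthogonal to $P$ and has tangential part $\nabla f$.

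Extend $\xi$ and $\varphi(\cdot,c_0)$ to the cone over $M$, with homogeneous degrees one and zero respectively. Define the vector fields
$$m(\zeta)=\xi(\zeta)\times\zeta,\qquad q(\zeta)=\varphi(\zeta,c_0)\,\zeta.$$
Poses act on vector fields by $(\sigma_*m)(z)=Rm(R^\top(z-p))$. From (8),
$$\langle\nu,P\rangle\,h=\langle\tau,(\sigma_*m)(z(s))\rangle+\langle\nu,(\sigma_*q)(z(s))\rangle.\tag{9}$$
Writing $B=(B_1,B_2)$, we likewise have
$$\langle\nu,P\rangle\langle B,Z\rangle=\big\langle\tau,\ ((RB_1)\times P+RB_2)\times P\big\rangle.\tag{10}$$
For every $\sigma$, expression (10) belongs to one fixed finite-dimensional space of functions of $s$. This space consists of the inner products of $\tau(s)$ with polynomial vector fields of degree at most two, evaluated at $z(s)$.

Let $\mathcal N$ be the span of the Taylor series at $z_0$ of $(m,q)$ and of all its iterated Lie derivatives along infinitesimal rigid motions. For $(\bar m,\bar q)\in\mathcal N$, define the formal series in $s$
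$$\mathcal R(\bar m,\bar q)=\langle\tau,\bar m(z(s))\rangle+\langle\nu,\bar q(z(s))\rangle.$$
The difference between (9) and (10) is flat at $(\sigma_0,0)$. Differentiating it repeatedly in $\sigma$ shows that $\mathcal R(\mathcal N)$ is finite-dimensional.

*Step 2: $\mathcal N$ is finite-dimensional.* Let $\mathcal N_k$ consist of the degree-$k$ terms, in $z-z_0$, of those elements of $\mathcal N$ that have no terms of lower degree. Lie derivatives along rotations about $z_0$ preserve degree, so $\mathcal N_k$ is invariant under $\mathbf{SO}(3)$. Translations give $\partial_a\mathcal N_{k+1}\subset\mathcal N_k$ for every $a\in\mathbb R^3$.

If such an element has degree-$k$ term $(m_k,q_k)$, its image under $\mathcal R$ is
$$\big(\langle\tau_0,m_k(\tau_0)\rangle+\langle\nu_0,q_k(\tau_0)\rangle\big)s^k+O(s^{k+1}),$$
where $\tau_0,\nu_0$ are the values at $z_0$. Series of distinct orders are linearly independent. For all large $k$, the displayed coefficient must therefore vanish on $\mathcal N_k$. Rotation invariance then gives
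$$|\tau_0|\langle e,m_k(e)\rangle+\langle e',q_k(e)\rangle=0$$
for every orthonormal pair $e,e'$. Replacing $e'$ by $-e'$ separates the two terms, and so
$$\langle e,m_k(e)\rangle=0,\qquad e\times q_k(e)=0\qquad(e\in\mathbb R^3).\tag{11}$$

For large $k$, the identities (11) hold for each element of $\mathcal N_{k+1}$ and also for its partial derivatives. Differentiating them in a direction $a$ leaves
$$\langle a,m_{k+1}(e)\rangle=0,\qquad a\times q_{k+1}(e)=0.$$
Since $a$ is arbitrary, $\mathcal N_{k+1}=0$. Elements of $\mathcal N$ are thus determined by their terms up to a fixed degree, and $\dim\mathcal N<\infty$.

*Step 3: homogeneity.* A partial derivative of $m$ of order $k$ is homogeneous of degree $2-k$ about the origin. Its Taylor series at $z_0$, if nonzero, is an eigenvector of the Euler operator $\langle\zeta,\nabla\rangle$ with eigenvalue $2-k$. By Step 2, only finitely many such eigenvalues can occur. The Taylor series of $m$ is therefore a polynomial, and Euler's identity makes it a homogeneous quadratic in $\zeta$.

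In the same way, the Taylor series of $q$ is linear in $\zeta$. Since $q\times\zeta=0$, it is a scalar multiple of $\zeta$. Hence $(\nabla_u\varphi)(u_0,c_0)=0$.

By Assumption 2, the admissible pixels $u_0$ are dense. This proves the assertion about $\varphi$. It also shows that all third derivatives of $m$ vanish on the connected cone over $M$, so $m$ is a homogeneous quadratic with $\langle m,\zeta\rangle=0$. Such maps form a space of dimension $18-10=8$, and $A\mapsto A\zeta\times\zeta$ injects $\mathfrak{sl}(3)$ into this space. Thus $m=A\zeta\times\zeta$ for some $A$, which gives $\xi=\pi_uAu$. ∎

### 4.3 Observability of the camera

**Theorem 1.** *Fix a camera and a scene that satisfy Assumptions 1 and 2 and are non-degenerate on $\mathcal P$. For almost every motion, every non-degenerate model with the same video on $M\times J$ satisfies*
$$\psi'=O\psi,\qquad\kappa'=\gamma\circ\kappa,$$
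*for a constant $O\in\mathbf O(3)$ and an increasing diffeomorphism $\gamma$ of $\mathbb R$.*

*Proof.* By Lemmas 4 and 5, each $\tilde h_e$ is tangent at every $\sigma(t)$. Lemma 6 gives $\xi_e=\pi_uA_eu$. It also gives $\nabla_u\varphi_e=0$ at every *visited point*, meaning a point $(u,I(\sigma(t),u))$ of $M\times\mathbb R$.

*The responses.* Consider the vector fields $X_e=(\xi_e,-\varphi_e)$ on $M\times\mathbb R$. In the coordinates $(u',c')=(\chi(u),\theta(u,c))$, they are $(e\times u',0)$. Hence
$$[X_a,X_b]=-X_{a\times b}.\tag{12}$$
Put $\boldsymbol\varphi=(\varphi_{e_1},\varphi_{e_2},\varphi_{e_3})$. At a visited point, the $c$-components of (12) read
$$\boldsymbol\varphi=\boldsymbol\varphi\times\partial_c\boldsymbol\varphi.$$
Taking the inner product with $\boldsymbol\varphi$ gives $\boldsymbol\varphi=0$. The vectors $\xi_e$ span the tangent plane, so $g=0$ at every visited point. Equivalently,
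$$\partial_y\kappa\,\nabla_u\kappa'-\partial_y\kappa'\,\nabla_u\kappa=0\tag{13}$$
at every point $(u,y(u,t))$.

Fix $t_0\in J$ and a pixel $u\in M_0$ with $\ell(\sigma(t_0),u)\ne0$. By Lemma 2(b), applied to $I(\sigma,u)-\lambda$, we may assume that $y(u,\cdot)$ is not constant. The left side of (13) is polynomial in $y$, so it vanishes for all $y$ at this pixel. Such pixels are dense, and (13) therefore holds on $M\times\mathbb R$. Since $M$ is connected, $\theta(u,c)=\gamma(c)$, which proves the assertion about the responses.

*The lens.* Define
$$\mathfrak a=\{A\in\mathfrak{sl}(3):h_A(\sigma(t),\cdot)\in T(\sigma(t))\text{ for all }t\in J\}.$$
This subspace contains $\mathfrak{so}(3)$. It also contains every $A_e$, by (7) and $g=0$.

Let $S$ be a rotation near $I_3$. Replacing $((R,p),u)$ by $((RS,p),S^\top u)$ changes $h_A$ into $h_{SAS^\top}$ and multiplies $Z$ by $\operatorname{diag}(S^\top,S^\top)$. For $A\in\mathfrak a$, Lemma 5 shows that $h_A$ is tangent at every $\sigma(t)$. Make this substitution in the flat residual and differentiate at $S=I_3$. The result is $[\Omega^\times,A]\in\mathfrak a$ for every $\Omega$.

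The traceless symmetric matrices form an irreducible representation of $\mathfrak{so}(3)$. Thus $\mathfrak a$ is either $\mathfrak{so}(3)$ or $\mathfrak{sl}(3)$, and Lemma 3 excludes the second case.

It follows that $\xi_e=(Qe)\times u$ for an invertible matrix $Q$. By (12), $Qa\times Qb=Q(a\times b)$, so $Q\in\mathbf{SO}(3)$. Choosing $e=Q^\top u$ gives $\xi_e(u)=0$, and hence $Q^\top u\times\chi(u)=0$. Therefore $\chi(u)=\pm Q^\top u$, with a constant sign because $M$ is connected. ∎

### 4.4 Observability of the motion and the scene

**Definition 5.** A pose is *depth-rigid* if the only pairs of real $3\times3$ matrices $(L,K)$ satisfying
$$\ell\times\big(\rho L\ell+K(u\times\ell)\big)=0\quad\text{on }M\tag{14}$$
are the multiples of $(I_3,0)$. Equivalently, this linear system in 18 unknowns has rank 17.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following holds for almost every motion. Consider any non-degenerate model with the same video, and suppose that either*

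(a) *both scenes are planar, or*

(b) *every pose in $\mathcal P$ is depth-rigid for the first scene.*

*Then there are constants $s>0$, $b\in\mathbb R^3$ and $G\in\mathbf O(3)$ such that, for all times and pixels,*
$$R'=GRO^\top,\qquad p'=sGp+b,\qquad z'=sGz+b,\qquad f'(z')=\gamma(f(z)).$$

*Proof.* Apply Theorem 1. Rotate the second camera frame, and reflect both it and the second scene if $\det O=-1$. This reduces the proof to the case $\psi'=\psi$. Then $\tilde\ell=\ell$, and Lemma 4 shows that the components of $\rho'\ell$ belong to $T(\sigma(t))$. We first show that $\rho'/\rho$ is independent of the pixel.

In case (a), write $\rho=\langle\eta,u\rangle$ and $\rho'=\langle\eta',u\rangle$. Then $h_A\in T(\sigma(t))$ whenever $A$ is one of
$$I_3,\qquad\Omega^\times,\qquad a\eta^\top,\qquad a\eta'^\top\qquad(\Omega,a\in\mathbb R^3).$$
Suppose that $\eta$ and $\eta'$ are independent. The symmetric parts of the last two families span the five-dimensional space of quadratic forms vanishing at $\eta\times\eta'$. The listed matrices then span $\mathbb R^{3\times3}$, which contradicts Lemma 3. Hence $\eta'$ is a multiple of $\eta$.

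In case (b), write $\rho'\ell=\rho L\ell+K(u\times\ell)$. This implies (14), so $L$ is scalar and $K=0$. Since $\ell\ne0$ on a dense set, $\rho'$ is again a multiple of $\rho$.

In both cases, $r'=s(t)r$ for a smooth positive function $s$. Equation (4) and non-degeneracy give $\Omega'=\Omega$ and $V'=sV$. Substituting in (2) for the two models gives $\dot s\,r=0$, so $s$ is constant. Integrating the kinematics gives $R'=GR$ and $p'=sGp+b$. The formulas for $z'$ and $f'$ follow. ∎

**Proposition 2.** *For every camera, surface and pose satisfying Assumption 1, the smooth radiances for which that pose is depth-rigid form an open dense set in the $C^\infty$ topology. For such a radiance, all nearby poses are depth-rigid and non-degenerate.*

*Proof.* First suppose that (14) holds for every $u\in M$ and every vector $\ell\perp u$. Then $\rho L+Ku^\times$ acts on $u^\perp$ as a real scalar $\mu(u)$. Choose $j\in\mathbb C^3\setminus\{0\}$ with $u\times j=ij$. We obtain
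$$(\rho L+iK)j=\mu j.\tag{15}$$
The map $u\mapsto[j]$ identifies $\mathbb S^2$ with the complex conic $j^\top j=0$. A matrix for which all points of an open piece of this conic are eigenvectors is scalar, since the piece contains four points in general position.

If $L$ were not scalar, some component of $j\times Lj$ would be nonzero on a small disc in $M$. By (15), $\rho\,(j\times Lj)=-i\,j\times Kj$. Thus $\rho$ would be a real holomorphic function of $[j]$ on that disc, and hence constant. Equation (15) would then make $\rho L+iK$, and therefore $L$, scalar. This contradiction shows that $L$ is scalar. Now (15) makes $K$ scalar as well, and $K=0$ because $\mu$ is real.

Finitely many pairs $(u_k,\ell_k)$ therefore give rank 17. After a small perturbation, the pixels $u_k$ are distinct. A suitable minor is then a nonzero polynomial in the image gradients at these pixels. These gradients can be varied independently by perturbing $f$, which proves density.

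The rank never exceeds 17, so the condition is open in both the radiance and the pose. Finally, a nonzero $(\Omega,V)$ orthogonal to every $Z$ would give the additional solution $(L,K)=(e_1V^\top,e_1\Omega^\top)$ of (14). Depth-rigidity thus implies non-degeneracy. ∎

## 5 Examples and discussion

**An image that is degenerate on SL(3).** The planar texture $f(z)=z_1z_2$ is invariant under $(z_1,z_2)\mapsto(e^az_1,e^{-a}z_2)$. Its homography cannot be determined as an unconstrained element of $\mathbf{SL}(3)$, even with a known camera and reference image. Its infinitesimal stabilizer is spanned by $\Delta=\operatorname{diag}(1,-1,0)$, for which (3) reads $2=0$. Every pose is therefore non-degenerate. For almost every motion, Theorems 1 and 2 recover the camera, trajectory and texture among non-degenerate planar models.

**Non-degeneracy cannot be dropped.** A plane with stripes $f(z)=F(z_1)$ has images
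$$I=F\big(\langle a,u\rangle/\langle b,u\rangle\big),\qquad a=R^\top(p_1e_3-p_3e_1),\quad b=R^\top e_3.$$
Up to a common positive factor, every independent pair $(a,b)$ comes from a pose. Replace the lens by $A\psi/|A\psi|$ and the pair by $(A^{-\top}a,A^{-\top}b)$, with $A$ near $I_3$. The video is unchanged, so no motion determines the lens.

**Some excitation is necessary.** Suppose that $R(t)=I_3$. Applying one linear map to the scene, the camera centres and the rays leaves the video unchanged. This is the ambiguity for pure translations found by Ramalingam et al. (2010).

**Fixed-pattern errors and event cameras.** The case $d=1$ covers smooth vignetting, gain and offset fields. If $f$ is log-radiance, it also covers the integrated output of an idealised event camera without quantisation, whose contrast thresholds and initial levels are smooth and unknown.

## 6 Conclusions

Within the class of smooth non-degenerate models, an arbitrarily short video under almost every motion determines a central camera and its polynomial pixel responses, up to the camera frame and one intensity scale. Among planar models, or under the generic depth-rigidity condition, it also determines the motion and the observed scene up to similarity. In these cases the calibration, reference image and velocity required by an intensity-based observer are contained in the video itself.

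These are uniqueness results for exact continuous data. They do not provide noise bounds, a finite number of sufficient frames, or a convergent estimator for all the unknowns. We have not decided whether depth-rigidity can be removed from Theorem 2(b), or whether non-degeneracy must be imposed on the second model. Occlusion, non-central cameras and time-varying exposure are also outside the analysis.
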